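# Privacy-preserving Average Consensus: A Sharp Multi-round Disclosure Inequality and Nested Noise Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In average consensus with zero-sum noise and no shared secrets, an eavesdropper who hears a node's whole neighborhood eventually learns its initial state. We ask how slowly this can be made to happen. If the uncancelled noise at iteration $k$ has mean square at most $\sigma^2\varrho^{2k}$, uniform noise suggests the benchmark $\epsilon/(\sqrt3\sigma\varrho^k)$ for the probability of an $\epsilon$-accurate estimate. We study the least factor within which a noise process, with arbitrary dependence in time, can meet this benchmark for all $k$ and $\epsilon$. The factor equals one if and only if $1/\varrho$ is an integer. Its supremum over $\varrho$, which is also its limit as $\varrho\to1$, is $\sqrt3/(\ln4)^{3/2}\approx1.0612$. We find it exactly for every $\varrho=2^{-1/q}$, $q\in\mathbb N$. These values also have analogues for every moment of order $p>1$ and for bounded noise. The main tool is a sharp inequality between estimation error and disclosure probability that holds for every real random variable and every filtration. At $\varrho=0.9$, the least factor lies between $1.0596$ and $1.0612$, while independent Gaussian and uniform noises give $3.17$ and $10$.

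## I. Introduction

Average consensus lets a network compute the mean of its initial states by local communication. To hide these states, each node can add noise to its messages and cancel it in later iterations, so that the exact average is still reached. Designs of this kind were given by Manitara and Hadjicostis [2] and by Mo and Murray [3].

He et al. [1] measured the protection by the probability $\delta$ of estimating an initial state to within $\epsilon$. They showed that, for a single message with noise variance $\sigma^2$ and small $\epsilon$, uniform noise is optimal and gives $\delta=\epsilon/(\sqrt3\sigma)$. They also showed that $\delta$ tends to one when the adversary has all the information used in a node's updates, and they avoided this by using pairwise secret functions. He, Cai and Guan [4] studied optimal estimation for a given noise process. Pääkkönen [6] proved the single-release optimality of uniform noise for maximal leakage [5] under an absolute-moment budget.

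These results leave open what the best noise is *along the way*. Without secrets, privacy must decay as the noise is cancelled, and [1] plots this decay by applying the single-message formula to the noise remaining at each iteration. Can any noise process follow that curve? If not, how close can it come?

Two other lines of work bear on this question. Koufogiannis et al. [7] and Andersson et al. [8] showed that Laplace and Gaussian noise can be reduced gradually with no loss relative to a single release. Their constructions need the coarse noise to be the fine noise plus an independent term, which generally fails for uniform noise. The closest work is that of Li [10], who found the optimal tradeoff between cell count and error for deterministic, asymptotically scale-invariant multi-resolution quantizers. His constant is the $\gamma_p(1/2)$ below, and its limit $1/\ln2$ as $p\to\infty$ is the stick-breaking constant of de Bruijn and Erdős [9].

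The lower bounds in [9] and [10] count cells: a refined cell becomes at least two cells. A general noise process has no cells. Its conditional laws may overlap and have many peaks, and they may sharpen in arbitrarily small steps. We show that this freedom does not improve the constant. Our contributions are as follows.

- We prove a sharp multi-round inequality between $p$-th moment errors, $1<p<\infty$, and disclosure probabilities. It holds for every fixed $\epsilon$ and requires no density, unimodality, independence or scale invariance.
- We deduce a lower bound for every geometrically decaying noise process. Under a finite-moment budget, the uniform curve is attainable exactly when $1/\varrho$ is an integer.
- We give a nested-noise algorithm that reaches the exact average. It attains the lower bound for $\varrho=2^{-1/q}$ and in the limit $\varrho\to1$.

Section II formulates the problem, and Section III proves the lower bounds. Section IV presents the algorithm and the matching results. Section V compares it with existing designs, and Section VI concludes.

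## II. Preliminaries and Problem Formulation

### A. Average Consensus

Consider $n$ nodes on a connected undirected graph. The weight matrix $W$ is doubly stochastic and is positive exactly on the diagonal and the edges. The general privacy-preserving average consensus (GPAC) algorithm of [1] is
$$x_i^+(k)=x_i(k)+\theta_i(k),\qquad x(k+1)=Wx^+(k).\tag{1}$$
The noise sequences of different nodes are independent and identically distributed, and they are independent of $x(0)$. Within one sequence, any dependence is allowed.

Define the *residual noise* $\phi_i(k)=\sum_{j=0}^k\theta_i(j)$. With $\bar x$ the initial average,
$$\frac1n\sum_i x_i(k+1)-\bar x=\frac1n\sum_i\phi_i(k).\tag{2}$$
Thus the residual noise determines the error in the network average.

### B. Privacy Definitions

The information set $\mathcal I_i^1(k)$ of [1] contains the weights of node $i$ and all messages of $i$ and its neighbors up to iteration $k$. From it, the adversary computes $\theta_i(1),\dots,\theta_i(k)$. It remains to estimate $\theta_i(0)=x_i^+(0)-x_i(0)$. We drop the index $i$ and put $\mathcal F_k=\sigma(\theta(1),\dots,\theta(k))$, with $\mathcal F_0$ trivial.

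**Definition II.1.** The disclosure probability at iteration $k$ is
$$\delta(k)=\mathbf E\,\sup_{c\in\mathbb R}\Pr\{|\theta(0)-c|\le\epsilon\mid\mathcal F_k\}.$$

This is the conditional quantity used in [1], averaged over what the adversary observes, as in [4].

**Definition II.2.** Let $1<p<\infty$. A noise process meets the *$p$-budget* $(\alpha_k)$ if
$$\mathbf E|\phi(k)|^p\le\frac{\alpha_k^p}{p+1}\quad\text{for all }k.$$
It meets the $\infty$-budget if $|\phi(k)|\le\alpha_k$ almost surely for all $k$.

The right side is the moment of the uniform law on $[-\alpha_k,\alpha_k]$. A single message with this noise has disclosure probability $\min\{1,\epsilon/\alpha_k\}$. The setting of [1] is $p=2$ and $\alpha_k=\sqrt3\sigma\varrho^k$.

### C. Problem Formulation

Fix $\varrho\in(0,1)$ and $\alpha_k=\alpha_0\varrho^k$. Let $C_p(\varrho)$ be the infimum of all $C$ for which some noise process meets the $p$-budget and satisfies
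$$\delta(k)\le C\,\epsilon/\alpha_k\qquad\text{for all }k\ge0,\ \epsilon>0.\tag{3}$$
By scaling, $C_p(\varrho)$ does not depend on $\alpha_0$. We ask when it equals one, how large it can be, and which noise attains it.

The answers use the following function. With $\zeta$ uniform on $[0,1)$, put
$$\gamma_p(\varrho)=\|\varrho^{-\zeta}\|_p\;\mathbf E\varrho^{\zeta}.\tag{4}$$
Then $\gamma_p(\varrho)\to1$ as $\varrho\to1$, and
$$\gamma_2(\varrho)^2=\frac{(\varrho^{-2}-1)(1-\varrho)^2}{2\ln^3(1/\varrho)},\qquad
\gamma_2(\tfrac12)=\frac{\sqrt3}{(\ln4)^{3/2}},\qquad
\gamma_\infty(\tfrac12)=\frac1{\ln2}.$$

## III. Privacy Analysis of GPAC

Throughout this section, $1<p<\infty$ unless stated otherwise. We write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$.

### A. A Covering Lemma

The adversary receives estimates $y_0,y_1,\dots$ one at a time. After each, it spreads a limited mass of guesses over the line. The lemma shows how to do so without knowing later estimates, so that almost every point is either far from the estimates or well covered by guesses.

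Put
$$\kappa=\frac{2p}{p+1},\qquad s(t)=\big(1+(2^p-1)t\big)^{-1/p},\qquad B(t)=\kappa\,(2s(t)-1).$$
On $[0,1]$, $s$ decreases from $1$ to $1/2$, and $B$ decreases from $\kappa$ to $0$.

**Lemma III.1.** *Fix $0=t_0<\dots<t_N=1$. For all real $y_0,\dots,y_{N-1}$, there are functions $\beta_k\ge0$ on $\mathbb R$ and numbers $\Gamma_k$ with the following properties.*

1. *$\beta_k(x)$ is a Borel function of $(x,y_0,\dots,y_k)$, and $\Gamma_k$ is a Borel function of $(y_0,\dots,y_{k-1})$.*
2. *$\Gamma_0=\kappa$, $\Gamma_N=0$, $0\le\Gamma_k\le B(t_k)$, and $\int\beta_k\le\Gamma_k-\Gamma_{k+1}$.*
3. *For almost every $x$,*
$$\sum_{k<N}(t_{k+1}-t_k)|x-y_k|^p+\sum_{k<N}\beta_k(x)\ge1.$$

*Proof.* Let $y(t)=y_k$ on $[t_k,t_{k+1})$, and put
$$P_t(x)=\int_0^t|x-y(u)|^p\,du.$$
Call $t\in(0,1)$ *active* if $\min P_t<1$. The active times form an interval $(0,T)$.

*Step 1: construction.* Fix an active $t$. The function $P=P_t$ is $C^1$, strictly convex and coercive. For $\eta>\min P$, write $\{P\le\eta\}=[a(\eta),b(\eta)]$. Convexity of $|\cdot|^p$ gives
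$$\eta=\tfrac12\big(P(a)+P(b)\big)\ge t\Big(\frac{b-a}2\Big)^p.\tag{5}$$
For $\eta<1$, define $m(\eta)>0$ by
$$\eta+(1-t)m^p=1.\tag{6}$$
The width $b-a$ increases from zero, while $m$ decreases to zero. Hence there are unique levels $\eta_1<\eta_2$ such that $b-a=2jm$ at $\eta_j$, for $j=1,2$. Put $m_j=m(\eta_j)$ and $I_0=\{P\le\eta_1\}=[a_1,b_1]$. Cut $\{P\le\eta_2\}$ at its midpoint $z$ into a left half $I_-$ and a right half $I_+$.

As $\eta$ runs from $\eta_1$ to $\eta_2$, consider two moving intervals.

- $J^+_\eta=[b-2m,\,b]$ moves from $I_0$ to $I_+$. Its left endpoint increases strictly from $a_1$ to $z$, and its center increases.
- $J^-_\eta=[a,\,a+2m]$ moves from $I_0$ to $I_-$. Its right endpoint decreases strictly from $b_1$ to $z$, and its center decreases.

Each $x\in I_0$ is one of these two specified endpoints for exactly one $\eta$. Set $h_t(x)=\eta$. For $x\ne z$, let $x'$ be the other endpoint of the same interval. Outside $I_0$, set $h_t=P_t$. Finally, put $S_t=h_t-P_t$, which is nonnegative and vanishes outside $I_0$.

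On each active part of $[t_k,t_{k+1}]$, the implicit function theorem shows that $a,b,m$ are $C^1$ in $(t,\eta)$ and that $\eta_1,\eta_2$ are $C^1$ in $t$. Thus $S$ is continuous, and it is $C^1$ with locally bounded derivatives off the three $C^1$ curves $x=a_1(t),z(t),b_1(t)$. In particular, $S$ is locally Lipschitz. A dot denotes the derivative in $t$ at fixed $x$, and we set $\dot S=0$ on the three curves.

*Step 2: the derivative.* Write $y=y(t)$. For an interval $I$ of half-length $m$, define
$$g(I)=\int_I|x-y|^p\,dx-\frac{2m^{p+1}}{p+1}.$$
This vanishes when $I$ is centered at $y$. Since $2m^{p+1}-\frac{2m^{p+1}}{p+1}=\int_{\mathbb R}(m^p-|x-y|^p)_+dx$, we also have
$$g(I)\ge\int_I\big(|x-y|^p-m^p\big)_+dx.\tag{7}$$

Let $x=b-2m\in(a_1,z)$, so that $x'=b$. Differentiating $P_t(b)=\eta$ and (6) gives $\partial_tb=-|b-y|^p\,\partial_\eta b$ and $\partial_tm=-m^p\,\partial_\eta m$. Therefore
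$$\dot h(x)=\frac{\partial_\eta b\;|x'-y|^p-2\,\partial_\eta m\;m^p}{\partial_\eta b-2\,\partial_\eta m}.\tag{8}$$
As $\partial_\eta b>0>\partial_\eta m$, this is a convex combination of $|x'-y|^p$ and $m^p$.

Moreover, $\dot S=\dot h-|x-y|^p$ and $\partial_\eta x=\partial_\eta b-2\,\partial_\eta m$. So (8) says that $\dot S(x)\,\partial_\eta x=\partial_\eta\,g(J^+_\eta)$, and hence
$$\int_{a_1}^{b(\eta)-2m(\eta)}\dot S\,dx=g(J_\eta^+)-g(I_0).\tag{9}$$
The mirror statements hold on $(z,b_1)$. Adding the two sides,
$$\int\dot S\,dx=g(I_+)+g(I_-)-2g(I_0).\tag{10}$$

*Step 3: the negative part.* We claim that
$$\int(\dot S)_-\,dx\le g(I_0).\tag{11}$$
By reflection, we may assume that $y$ is at or to the right of the center of $I_0$. Call $x\in(a_1,b_1)\setminus\{z\}$ *far* if $|x-y|\ge|x'-y|$, and *near* otherwise. Recall that $|x-x'|=2m$.

At a far point, $|x-y|\ge m$, so the convex combination (8) gives $\dot S\le0$. At a near point, $|x'-y|\ge m$, so it gives
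$$\dot S(x)\ge m^p-|x-y|^p.\tag{12}$$
Every $x>z$ is near, because the center of its interval lies to the left of $y$. A point $x<z$ is far exactly when the center of its interval is at most $y$.

Suppose first that $y\le z+m_2$, the center of $I_+$. The center of $I_0$ is at least $z-m_2$, so $|y-z|\le m_2\le m$. A near point $x<z$ satisfies $y-x<m$ and $x-y<z-y\le m$. A point $x>z$ satisfies $x-y\le m$ and $y-x<y-z\le m$. By (12), $\dot S\ge0$ at all near points.

The far points are then the left endpoints of the $J^+_\eta$, up to the level at which $J^+_\eta$ is centered at $y$. At that level $g(J^+_\eta)=0$. Thus (9) gives equality in (11).

Suppose next that $y>z+m_2$. All $x<z$ are far, and by (9) they contribute $g(I_0)-g(I_+)$ to the left side of (11). The points $x>z$ lie in $I_+$. By (12), the bound $m\ge m_2$ and (7), they contribute at most
$$\int_{I_+}\big(|x-y|^p-m_2^p\big)_+dx\le g(I_+).$$
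This proves (11).

*Step 4: the mass of the guesses.* For $j=1,2$, define
$$K_j(t)=\int_{\{P_t\le\eta_j\}}(1-P_t)\,dx-2j(1-t)\frac{m_j^{p+1}}{p+1},$$
and put $\Gamma(t)=K_2(t)-K_1(t)$. When $K_j$ is differentiated, the moving endpoints contribute $2j(1-\eta_j)\dot m_j$. By (6), this cancels the term $-2j(1-t)m_j^p\dot m_j$. What remains is
$$\dot K_1=-g(I_0),\qquad\dot K_2=-g(I_-)-g(I_+).$$
Together with (10) and (11), this yields
$$\int(\dot S)_+\,dx\le-\dot\Gamma.\tag{13}$$

To bound $\Gamma$, let $P^*(r)$ be the level at which $b-a=2r$. Then
$$K_j=2\int_0^\infty\big(1-P^*(r)-(1-t)(r/j)^p\big)_+dr,$$
because the expression in parentheses is decreasing and vanishes at $r=jm_j$.

For $u\le v$, the function $w\mapsto(w-u)_+-(w-v)_+$ is nonnegative and nondecreasing. By (5), $P^*(r)\ge tr^p$. Hence $\Gamma$ is nonnegative, and it is at most its value for $P^*(r)=tr^p$. In that case $K_1=\kappa$ and $K_2=2\kappa s(t)$. Thus
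$$0\le\Gamma(t)\le B(t).\tag{14}$$

*Step 5: conclusion.* Let $\beta_k(x)$ be the integral of $(\dot S_t(x))_+$ over the active times in $[t_k,t_{k+1})$. Put $\Gamma_0=\kappa$. For $k\ge1$, put $\Gamma_k=\Gamma(t_k)$ if $t_k$ is active and $\Gamma_k=0$ otherwise. Property 1 holds by construction, and property 2 follows from (13) and (14).

If $T<1$, then $P_1\ge1$ everywhere, which gives property 3. Suppose that $T=1$. For $t<t_1$, we have $0\le S_t\le\eta_2=t(2m_2)^p\le2^pt/(1-t)$, so $S_t\to0$ as $t\to0$.

For every $t$, (5) and (6) give $\eta_1\ge tm_1^p=t(1-\eta_1)/(1-t)$, that is, $\eta_1\ge t$. Since $h_t\ge\eta_1$ everywhere, almost every $x$ satisfies
$$t\le P_t(x)+S_t(x)\le P_1(x)+\sum_k\beta_k(x).$$
Letting $t\to1$ proves property 3. ∎

### B. Privacy over Several Iterations

We now turn the lemma into an inequality for arbitrary observations.

**Theorem III.2.** *Let $X$ be a real random variable, let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_{N-1}$ be $\sigma$-fields, and let $Y_k$ be real and $\mathcal F_k$-measurable. Fix $\epsilon>0$. Let $U$ be uniform on $[-1,1]$ and independent of everything else, and put*
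$$\delta_k=\mathbf E\sup_c\Pr\{|X-c|\le\epsilon\mid\mathcal F_k\},\qquad D_k=\mathbf E|X+\epsilon U-Y_k|^p.$$
*For any $1=s_0>\dots>s_N=1/2$, define the probability weights*
$$u_k=\frac{s_{k+1}^{-p}-s_k^{-p}}{2^p-1},\qquad v_k=2(s_k-s_{k+1}).$$
*Then, for every $R>0$,*
$$(p+1)R^p\le(p+1)\sum_ku_kD_k+\frac{pR^{p+1}}{\epsilon}\sum_kv_k\delta_k.\tag{15}$$
*Consequently,*
$$\sum_kv_k\delta_k\ge\epsilon\Big((p+1)\sum_ku_kD_k\Big)^{-1/p}.\tag{16}$$

*Proof.* Put $Z=X+\epsilon U$. Given $\mathcal F_k$, the variable $Z$ has a density bounded by
$$M_k=\frac1{2\epsilon}\sup_c\Pr\{|X-c|\le\epsilon\mid\mathcal F_k\},\qquad\mathbf EM_k=\frac{\delta_k}{2\epsilon}.$$
Concentration functions are right-continuous. Hence $2\epsilon M_k$ is the decreasing limit, as $l\to\infty$, of
$$\sup_{c\in\mathbb Q}\Pr\{|X-c|\le\epsilon+1/l\mid\mathcal F_k\}.$$
Each of these is a countable supremum of bounded martingales. Therefore $(M_k)$ is a bounded submartingale.

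Choose $t_k$ with $s(t_k)=s_k$. Then $t_{k+1}-t_k=u_k$ and $B(t_k)-B(t_{k+1})=\kappa v_k$. Apply Lemma III.1 with $y_k=Y_k/R$, and evaluate property 3 at $Z/R$. This is legitimate because $Z$ has a conditional density given $\mathcal F_{N-1}$. Since $\beta_k$ is $\mathcal F_k$-measurable, property 2 gives
$$1\le R^{-p}\sum_ku_kD_k+R\;\mathbf E\sum_kM_k(\Gamma_k-\Gamma_{k+1}).\tag{17}$$

Summation by parts turns the last sum into
$$\kappa M_0+\sum_{k=1}^{N-1}\Gamma_k(M_k-M_{k-1}).$$
Here $\Gamma_k$ is $\mathcal F_{k-1}$-measurable and at most $B(t_k)$, while $\mathbf E[M_k-M_{k-1}\mid\mathcal F_{k-1}]\ge0$. Replacing $\Gamma_k$ by $B(t_k)$ therefore does not decrease the expectation. Summing by parts again bounds it by $\kappa\sum_kv_k\delta_k/(2\epsilon)$.

Substitution in (17) gives (15). The choice $R=\epsilon/\sum_kv_k\delta_k$ gives (16). ∎

**Remark III.3.** For $p=2$, inequality (16) reads
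$$\sum_kv_k\delta_k\ge\frac{\epsilon}{\sqrt{\epsilon^2+3\sum_ku_k\mathbf E(X-Y_k)^2}}.$$
With $N=1$, this is the classical inequality between concentration and variance [13], which yields the single-message optimum of [1].

The constant in (16) is sharp for every choice of the $s_k$. Let $X$ be uniform on $[-H,H]$, reveal its sign at one step $j\ge1$, and let $Y_k$ be the conditional mean. As $\epsilon\to0$, both sides of (16) are asymptotic to $2s_j\epsilon/H$.

### C. Unavoidable Privacy Loss

To apply Theorem III.2 to GPAC, take
$$X=\theta(0),\qquad Y_k=-\sum_{j=1}^k\theta(j).\tag{18}$$
Then $X-Y_k=\phi(k)$ and $\delta_k=\delta(k)$.

**Theorem III.4.** *For $1<p\le\infty$ and $0<\varrho<1$,*
$$C_p(\varrho)\ge\max\Big\{1,\ \frac{\gamma_p(1/2)}{\gamma_p(\varrho)}\Big\}.$$

*Proof.* First let $p<\infty$ and $\alpha_0=1$. Consider a noise process that meets the budget and satisfies (3). Letting $\epsilon\to0$ in (15) gives
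$$(p+1)R^p\le\sum_ku_k\alpha_k^p+pCR^{p+1}\sum_k\frac{v_k}{\alpha_k}.\tag{19}$$
The choice $N=1$ and $R=1/C$ gives $C\ge1$.

Next fix $\omega\in[0,1)$. Assign to each $s\in[1/2,1]$ the iteration $k=\lfloor\omega+\log_\varrho s\rfloor$, and let $\zeta$ be the fractional part of $\omega+\log_\varrho s$. This assignment defines breakpoints $s_k$, and $\alpha_k=s\varrho^{\omega-\zeta}$. The weights $u_k$ and $v_k$ are the integrals over $[s_{k+1},s_k]$ of $ps^{-p-1}/(2^p-1)$ and $2$, respectively.

Use (19) with $R\varrho^\omega$ in place of $R$, and divide by $\varrho^{p\omega}$:
$$(p+1)R^p\le\int_{1/2}^1\Big(\frac{p\,\varrho^{-p\zeta}}{2^p-1}+2pCR^{p+1}\varrho^\zeta\Big)\frac{ds}s.$$
Now average over uniform $\omega$. For each $s$, the variable $\zeta$ becomes uniform on $[0,1)$. Since $\mathbf E2^{p\zeta}=(2^p-1)/(p\ln2)$ and $\mathbf E2^{-\zeta}=1/(2\ln2)$, we obtain
$$(p+1)R^p\le A+pCLR^{p+1},\qquad A=\frac{\mathbf E\varrho^{-p\zeta}}{\mathbf E2^{p\zeta}},\quad L=\frac{\mathbf E\varrho^\zeta}{\mathbf E2^{-\zeta}}.$$
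The choice $R=1/(CL)$ gives $C\ge1/(A^{1/p}L)=\gamma_p(1/2)/\gamma_p(\varrho)$.

Finally, a process that meets the $\infty$-budget $(\alpha_k)$ meets the $p$-budget $((p+1)^{1/p}\alpha_k)$. Hence $C_p\le(p+1)^{1/p}C_\infty$, and we let $p\to\infty$. ∎

The proof uses only the iterations $0,\dots,\lceil\log_\varrho(1/2)\rceil$. The loss thus occurs within the first halving of the noise. The next theorem identifies the rates at which there is no loss.

**Theorem III.5.** *For $1<p<\infty$, $C_p(\varrho)=1$ if and only if $1/\varrho$ is an integer. In that case the infimum is attained.*

*Proof.* Suppose that $1/\varrho=d$ is an integer. Let $\xi$ be uniform on $[0,1)$, and put $\phi(k)=\alpha_k(2\{d^k\xi\}-1)$, where braces denote the fractional part. The noises $\theta(1),\dots,\theta(k)$ depend only on the first $k$ base-$d$ digits of $\xi$. Given these digits, $\phi(k)$ is uniform on $[-\alpha_k,\alpha_k]$. So (3) holds with $C=1$.

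Conversely, take noise processes satisfying the budget and (3), with constants tending to one. Along this sequence let $\epsilon\to0$, and put $Z=\theta(0)+\epsilon U$. Let $\psi(x)=\pm\cos(\pi x/\alpha_1)$ and $0<\mu<1/2$. For $k=0,1$, write $r(x)=|x-Y_k|^p/\alpha_k^p$. Then
$$1+\mu\psi\le r+(1-r+\mu\psi)_+.\tag{20}$$
The last term differs from $(1-r+\mu\psi)\mathbf 1_{\{r\le1\}}$ by at most $\mu$, and only where $|1-r|\le\mu$. Its integral over $x$ is therefore at most
$$2\alpha_k\Big(\frac p{p+1}+\mu\bar\psi_k+c_p\mu^2\Big),$$
where $c_p$ depends only on $p$, and $\bar\psi_k$ is the mean of $\psi$ on $[Y_k-\alpha_k,Y_k+\alpha_k]$.

Both means are deterministic. We have $\bar\psi_1=0$, and $\bar\psi_0=\pm(\varrho/\pi)\sin(\pi/\varrho)$ because $Y_0=0$.

Evaluate (20) at $Z$ and take expectations. Along the sequence, $\limsup\mathbf Er(Z)\le1/(p+1)$ and $\limsup\mathbf EM_k\le1/(2\alpha_k)$. It follows that
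$$\limsup\mathbf E\psi(Z)\le\bar\psi_k+c_p\mu.$$
Letting $\mu\to0$ and using both signs gives $\mathbf E\psi(Z)\to\bar\psi_k$ for both $k=0$ and $k=1$. Hence $\sin(\pi/\varrho)=0$. ∎

### D. Further Discussion on Privacy

Theorem III.2 is not limited to additive noise. One may take $X=x_i(0)$ with any prior and let $\mathcal F_k$ be the transcript of any protocol. Nonlinear, adaptive and data-dependent mechanisms therefore obey (16) whenever their transcripts support estimates with errors $D_k$.

The lower bounds also carry over to $(0,\delta)$-differential privacy. Let $\hat x=x^+(0)-\hat\theta$, where $\hat\theta$ is an optimal $\mathcal F_k$-measurable estimate of $\theta(0)$. Compare the initial states $x$ and $x+\Delta$, with $\Delta>2\epsilon$. The probabilities of the event $\{\hat x\le x+\epsilon\}$ differ by at least $\delta(k)$. So $\delta(k)$ is at most the total variation distance between the two transcripts.

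There is no comparable reverse bound. Noise spread over a fine lattice can have small disclosure probability and total variation distance one. A lower bound on total variation would therefore not suffice for Theorem III.4.

## IV. NPAC Algorithm

### A. Algorithm Design

The nested privacy-preserving average consensus (NPAC) algorithm reveals the binary digits of one uniform noise, at randomly offset times. Its ingredients are known: dithering [11], a random scale for a dyadic hierarchy as in [12], and the log-uniform cell sizes of Li [10]. The new point is its optimality among all noise processes.

Let $(\alpha_k)$ be any positive nonincreasing sequence tending to zero.

**Algorithm 1: NPAC, run independently at each node**

1. Draw independent $\xi$ and $\omega$, both uniform on $[0,1)$. If $\alpha_k=\alpha_02^{-k/q}$ with $q\in\mathbb N$, the node may instead draw $\omega$ uniformly from $\{0,1/q,\dots,(q-1)/q\}$. Call this the *discrete version*.
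2. Put $\lambda=1/\|2^\omega\|_p$, where the norm is over the law of $\omega$, and put $\phi(-1)=0$.
3. At iteration $k$, compute
$$j_k=\lfloor\omega+\log_2(\alpha_0/\alpha_k)\rfloor,\qquad H_k=\lambda\alpha_02^{\omega-j_k},\qquad\phi(k)=H_k\big(2\{2^{j_k}\xi\}-1\big).$$
4. Use $\theta(k)=\phi(k)-\phi(k-1)$ in (1).

### B. Convergence and Privacy Analysis

**Theorem IV.1.** *Let $1<p\le\infty$. NPAC reaches the exact average for every realization of the noise. Its noise has mean zero, meets the $p$-budget $(\alpha_k)$, and satisfies (3) with $C=\gamma_p(1/2)$. The discrete version satisfies (3) with $C=\gamma_p(1/2)/\gamma_p(2^{-1/q})$.*

*Proof.* Let $\omega_k$ be the fractional part of $\omega+\log_2(\alpha_0/\alpha_k)$. In both versions, $\omega_k$ has the law of $\omega$, and $H_k=\lambda\alpha_k2^{\omega_k}$.

For convergence, note that $|\phi(k)|\le2\alpha_k\to0$. By (2), the network mean tends to $\bar x$. Let $e(k)$ be the projection of $x(k)$ orthogonal to $\mathbf 1$, and put $\chi=\|W-\mathbf 1\mathbf 1^T/n\|_2$. We have $\chi<1$, since $W^TW$ is stochastic, irreducible and positive semidefinite. Then
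$$\|e(k+1)\|\le\chi\big(\|e(k)\|+\|\theta(k)\|\big),$$
where $\theta(k)$ here denotes the vector of all noises. Hence $e(k)\to0$.

For privacy, $j_0=0$ and $H_k2^{j_k}=H_0$ give
$$\phi(k)-\phi(0)=H_0-H_k\big(2\lfloor2^{j_k}\xi\rfloor+1\big).$$
Thus $\mathcal F_k$ is contained in the $\sigma$-field generated by $\omega$ and the first $j_k$ binary digits of $\xi$. Given this larger $\sigma$-field, $\phi(k)$ is uniform on $[-H_k,H_k]$, and $\theta(0)$ is a known translate of it.

Since $\|H_k\|_p=\alpha_k$, the noise meets the budget, and it is centered. Giving the adversary more information cannot decrease the disclosure probability, so
$$\delta(k)\le\mathbf E\frac{\epsilon}{H_k}=\frac{\epsilon}{\alpha_k}\,\|2^\omega\|_p\,\mathbf E2^{-\omega}.$$
For continuous $\omega$, the last two factors multiply to $\gamma_p(1/2)$.

For discrete $\omega$ and an independent uniform $\zeta$, the sum $\omega+\zeta/q$ is uniform on $[0,1)$. Factoring both terms of (4) gives
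$$\gamma_p(1/2)=\|2^\omega\|_p\,\mathbf E2^{-\omega}\cdot\gamma_p(2^{-1/q}),$$
which proves the last claim. ∎

Combining Theorems III.4 and IV.1 gives the main result.

**Theorem IV.2.** *For $1<p\le\infty$ and $0<\varrho<1$,*
$$\frac{\gamma_p(1/2)}{\gamma_p(\varrho)}\le C_p(\varrho)\le\gamma_p(1/2).$$
*The left inequality is an equality when $\varrho=2^{-1/q}$ with $q\in\mathbb N$. Moreover,*
$$\sup_{0<\varrho<1}C_p(\varrho)=\lim_{\varrho\to1}C_p(\varrho)=\gamma_p(1/2).$$

In the variance setting, every positive nonincreasing schedule $\sigma_k\to0$ can therefore be realized with
$$\delta(k)\le\frac{\epsilon}{(\ln4)^{3/2}\,\sigma_k}\qquad\text{for all }k,\epsilon.$$
No larger constant than $(\ln4)^{3/2}\approx1.632$ works for all schedules. It takes the place of the single-message constant $\sqrt3\approx1.732$.

**Remark IV.3.** The guarantee does not depend on restricting the adversary to estimates of the noise. Given $\omega$ and a random grid offset independent of $x_i(0)$, the observations reveal at most the cell of length $2H_k$ containing $x_i(0)$.

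Suppose that $x_i(0)$ is uniform on an interval of length $\Lambda$ and independent of the other states. On average, $1+\Lambda\,\mathbf E[1/(2H_k)]$ cells meet this interval, and each contributes at most $2\epsilon/\Lambda$ to the success probability. Every estimator therefore succeeds with probability at most $C\epsilon/\alpha_k+2\epsilon/\Lambda$, with $C$ as in Theorem IV.1.

## V. Performance Evaluation

We compare noise designs for $p=2$ by the least $C$ for which they satisfy (3). The values follow from closed forms, so no simulation is needed.

**Independent uniform residuals.** Given $\mathcal F_k$, the vector $(\phi(0),\dots,\phi(k))$ is uniform on a chord of the box $\prod_j[-\alpha_j,\alpha_j]$, in the direction $\mathbf 1$. Let $\ell$ be the range of $\phi(0)$ on this chord. Then $\delta(k)=\mathbf E\min\{1,2\epsilon/\ell\}$.

The observed differences range over a projection of the box whose volume is $\sum_j\prod_{l\ne j}2\alpha_l$. Their density is $\ell/\prod_j2\alpha_j$, so $\mathbf E[1/\ell]=\sum_j1/(2\alpha_j)$. Consequently,
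$$\sup_\epsilon\frac{\alpha_k\delta(k)}\epsilon=\frac{1-\varrho^{k+1}}{1-\varrho}.$$
The curve in [1] uses the marginal law of $\phi(k)$. It is a lower bound for this design, because it leaves out the information in the earlier residuals.

**Independent Gaussian residuals.** This is the design of [3]. The conditional variance of $\theta(0)$ is $(\sum_{j\le k}\sigma^{-2}\varrho^{-2j})^{-1}$, which gives $C=\sqrt{6/(\pi(1-\varrho^2))}$.

**Gradual release.** In the constructions of [7], [8], the residual $\phi(k)$ is independent of $\mathcal F_k$. Thus $C$ is $2\alpha_k$ times its maximum density.

The table uses $\varrho=0.9$, the value chosen in [1].

| Noise design | Factor $C$ | At $\varrho=0.9$ |
|---|---|---|
| Independent uniform | $1/(1-\varrho)$ | $10$ |
| Independent Gaussian | $\sqrt{6/(\pi(1-\varrho^2))}$ | $3.171$ |
| Laplace gradual release | $\sqrt6$ | $2.449$ |
| Gaussian gradual release | $\sqrt{6/\pi}$ | $1.382$ |
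| NPAC | $\gamma_2(1/2)$ | $1.0612$ |
| Lower bound for every design | $\gamma_2(1/2)/\gamma_2(\varrho)$ | $>1.0596$ |

At this rate, independent uniform residuals are the worst of the five designs, although the uniform law is best for one message. NPAC is within $0.14\%$ of the optimum.

## VI. Conclusions

We studied how slowly zero-sum noise can disclose a scalar initial state to an adversary with full neighborhood information. Under a variance budget, the single-message uniform optimum can be maintained throughout exactly when the reciprocal of the decay rate is an integer. Over all rates, the worst unavoidable loss is the factor $\sqrt3/(\ln4)^{3/2}$, and nested dyadic noise never loses more. The lower bound comes from a sharp inequality valid for every filtration.

Two questions remain open. For rates other than $2^{-1/q}$ and reciprocals of integers, we have bounded $C_p(\varrho)$ but not determined it. Also, Definition II.1 averages over the adversary's observations. Our lower bounds remain valid if the conditional disclosure probability must be small for every observation, but we do not know the optimal constant under that stronger requirement.
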